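# On uniform likelihood inference for affine diffusions based on continuous time observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a finite-sample bound for the likelihood ratio statistic of the drift of a continuously observed affine diffusion on $\mathbb R_+^m\times\mathbb R^n$, assuming interior ellipticity and the strict Feller condition. One bound covers the subcritical, critical and supercritical cases and every time horizon: the statistic exceeds $C(R+x)$ with probability at most $e^{-x}$, where $C$ depends only on the dimension. The explicit number $R$ is large only if two explosive eigenvalues nearly coincide, if the mean of a square-root factor falls by a large factor, or if the Feller condition nearly fails. The first of these contributions cannot be removed. Where $R$ is bounded, we obtain uniformly valid confidence ellipsoids whose size is optimal up to a constant. The main tools are moment and small ball inequalities for polynomial functionals of the path, with constants depending only on the degree and on a lower bound for the Feller index. They also yield a Feldman–Hájek dichotomy for these models.

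*Mathematics Subject Classifications:* 60J60, 62M05, 62F25.
*Key words and phrases:* affine processes, maximum likelihood estimators, uniform inference, anti-concentration.

## 1 Introduction

Affine diffusions are the standard multi-factor models for interest rates and stochastic volatility, and they include multi-type branching diffusions with immigration; see Duffie, Filipović and Schachermayer [13] and Filipović and Mayerhofer [14]. On the state space $\mathbb R_+^m\times\mathbb R^n$, with $d=m+n$, such a process $Z=(Y,X)$ solves

$$dZ_t=(a+BZ_t)\,dt+S(Y_t)^{1/2}\,dW_t,\qquad S(y)=S_0+y_1S_1+\dots+y_mS_m. \tag{1.1}$$

This paper concerns inference on $(a,B)$ from one path $(Z_t)_{t\in[0,T]}$. The function $S$ is taken as known. The existing theory fixes the parameter, lets $T\to\infty$, and treats the subcritical, critical and supercritical cases separately. A statistician does not know which case holds, and close to criticality cannot find out. We therefore look for bounds that hold across all cases and horizons at once.

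For the Cox–Ingersoll–Ross (CIR) process, the limit laws of the maximum likelihood estimator (MLE) in the three cases are due to Overbeck [21] and to Ben Alaya and Kebaier [6]. Barczy and Pap [3] obtained them for the Heston model.

Bolyog and Pap [7] considered the general two-factor model, $m=n=1$. They found the limit law of the conditional least squares estimator in the subcritical case and in special critical and supercritical cases. They set the MLE aside because it contains integrals such as $\int_0^T X_t\big((1-\varrho^2)\sigma_2^2Y_t+\sigma_3^2\big)^{-1}dt$, whose behavior outside the subcritical case was unknown. Ben Alaya, Dahbi and Fathallah [4, 5] studied a model with $m=1$ and arbitrary $n$. They handled the MLE in the subcritical case and in a special supercritical case, and reported the same obstacle. For scalar affine time series, Anne et al. [2] showed that near criticality the limit law of least squares depends on quantities that cannot be estimated consistently.

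Uniform results are available for autoregressions with additive noise. Mikusheva [19] treated a single persistent root. Holberg and Ditlevsen [16] treated non-explosive vector autoregressions with a well-conditioned eigenbasis and no Jordan blocks near the unit circle. Both results are asymptotic. The finite-sample bounds of Simchowitz et al. [24] and of Sarkar and Rakhlin [23] contain logarithmic factors and condition numbers.

We consider (1.1) for arbitrary $m$ and $n$, under any affine restrictions on $(a,B)$. We assume that $S$ is invertible in the interior of the state space, that the process starts there, and that the strict Feller condition holds. Our main result, Theorem 6.2, states that the likelihood ratio statistic $\Lambda_T(\theta)$ of the drift parameter $\theta$ satisfies

$$\mathbb P_\theta\big(\Lambda_T(\theta)>C\,(R_T(\theta)+x)\big)\le e^{-x},\qquad T>0,\ x\ge0, \tag{1.2}$$

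where $C$ depends only on $d$ and $R_T(\theta)$ is given in Definition 2.2. For example, $R_T(\theta)=1$ for all $T$ if $B$ has at most one eigenvalue in the open right half-plane (counted with multiplicity), the mean of $Y$ is non-decreasing, and the Feller index is at least 2. No irreducibility, diagonalizability, distance from criticality or bound on $\|B\|$ is needed. The theorem also compares the observed information matrix with an explicit deterministic matrix. The integral above is, up to sign, one of its entries.

Section 7 derives confidence ellipsoids that are uniformly valid, and optimal up to a constant, wherever $R_T$ is bounded. It shows that two such models with the same $S$ and initial value have either equivalent or singular laws on $[0,\infty)$. It also shows that no confidence region can avoid the eigenvalue term in $R_T$. Section 8 returns to the two-factor model.

The proof has three parts. Section 4 establishes analogues of the Gaussian inequalities of Nelson [20] and of Carbery and Wright [8] for polynomial functionals of an affine diffusion. Section 5 uses them to compare the least squares design matrix of [7] with its mean. Section 6 bounds the information matrix from below through a mixture of these design matrices, so that integrals of ratios need not be analyzed individually.

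We do not compute limit laws or the numerical value of $C$. We also do not claim that $R_T$ is sharp at every parameter; for instance, it does not distinguish an explosive Jordan block from a multiple of the identity.

## 2 The affine model

We write $\preceq$ for the order of symmetric matrices, $\mathrm{Id}$ for an identity matrix, $\|F\|_q=(\mathbb E|F|^q)^{1/q}$ and $\log^+u=\log(1\vee u)$. Inequalities between vectors are coordinatewise. The letter $C\ge1$ denotes a constant that may change from line to line.

Throughout, the coefficients in (1.1) satisfy the following conditions.

- The matrices $S_0,\dots,S_m$ are positive semidefinite. The upper left $m\times m$ block of $S(y)$ is $\operatorname{diag}(\sigma_1^2y_1,\dots,\sigma_m^2y_m)$, with $\sigma_i>0$.
- For $i\le m$ we have $a_i>0$, $B_{ij}\ge0$ if $j\le m$ and $j\ne i$, and $B_{ij}=0$ if $j>m$.

Apart from the strict positivity of $a_i$ and $\sigma_i$, these are the admissibility conditions of [14, Theorem 3.2]. The initial value $z$ is deterministic, and $y$ denotes its first $m$ coordinates. Except in Proposition 2.1 and Section 4, all $y_i$ are positive. The following facts are standard; see [14, Theorem 8.1] and [11].

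**2.1 Proposition.** *For every $z\in\mathbb R_+^m\times\mathbb R^n$, equation (1.1) has a solution, unique in law. It is a continuous Markov process, and $\sup_{t\le T}|Z_t|$ has moments of all orders. If $f$ is a polynomial of degree at most $k$, then $\mathbb Ef(Z_t)$ is a polynomial in $z$ of degree at most $k$, with coefficients smooth in $t$.*

Let $M$ be the martingale part of $Z$, so that $d\langle M\rangle_t=S(Y_t)\,dt$. Let $a_0=(a_1,\dots,a_m)^\top$, and let $B_0$ be the upper left $m\times m$ block of $B$. The matrices $e^{tB_0}$, $t\ge0$, have non-negative entries, and

$$\mathbb E(Y_t\mid\mathcal F_s)=e^{(t-s)B_0}Y_s+\int_0^{t-s}e^{uB_0}a_0\,du. \tag{2.1}$$

Put $\bar Y_t=\mathbb EY_t$ and $\bar S_t=S(\bar Y_t)$. For $t>0$ define

$$\eta^{(0)}_t=1,\qquad \eta_t^{(i)}=Y_t^{(i)}/\bar Y_t^{(i)},\qquad \underline\xi_t=\min_{0\le i\le m}\eta_t^{(i)},\qquad \overline\xi_t=\max_{0\le i\le m}\eta_t^{(i)}.$$

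By (2.1) and $\underline\xi_s\le1$, we have, for $s\le t$,

$$\underline\xi_t\bar S_t\preceq S(Y_t)\preceq\overline\xi_t\bar S_t,\qquad \mathbb E(S(Y_t)\mid\mathcal F_s)\succeq\underline\xi_s\bar S_t. \tag{2.2}$$

**2.2 Definition.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $B$, repeated according to algebraic multiplicity. The *Feller index*, the *decay factor* and the *resonance index* are

$$\nu=\min_{i\le m}\frac{2a_i}{\sigma_i^2},\qquad \kappa_T=\max_{i\le m}\,\sup_{s\le t\le T}\frac{\bar Y_s^{(i)}}{\bar Y_t^{(i)}},\qquad r_T=\max_{\substack{i\ne j\\ \operatorname{Re}\lambda_i>0}}\min\Big\{T\operatorname{Re}\lambda_i,\ \log^+\frac{\operatorname{Re}\lambda_i}{|\lambda_i-\lambda_j|}\Big\}.$$

The logarithm is $\infty$ if $\lambda_i=\lambda_j$. We take $r_T=0$ if there is no such pair, and $\nu=\infty$, $\kappa_T=1$ if $m=0$. Put

$$\omega_T=1+\log\kappa_T+r_T,\qquad\text{and, if }\nu>1,\qquad R_T=\omega_T+\log^+\frac1{\nu-1}.$$

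**2.3 Remark.** For all $T$ we have $\kappa_T\le\kappa:=1\vee\max_i\big(-(B_0y)_i/a_i\big)$. Indeed, the function $e^{tB_0}y+\kappa\int_0^te^{uB_0}a_0\,du$ is non-decreasing and lies between $\bar Y_t$ and $\kappa\bar Y_t$. Hence $\sup_T\omega_T<\infty$ whenever the eigenvalues with positive real part are simple.

## 3 MLE based on continuous time observations

In this section and in Sections 6–8, $S(y)$ is assumed invertible whenever all $y_i>0$. Put

$$N=d+1,\qquad \phi_t=\begin{bmatrix}1\\ Z_t\end{bmatrix},\qquad G_T=\int_0^T\phi_t\phi_t^\top dt.$$

The statistical model is $\operatorname{vec}[a,B]=\theta^0+L\theta$, where $\theta^0$ is a known vector, $L$ is a known $dN\times p$ matrix of rank $p$, and $\theta\in\mathbb R^p$. Let $\Theta$ be the set of those $\theta$ for which the conditions of Section 2 hold and $\nu>1$. With $\Psi_t=(\phi_t^\top\otimes\mathrm{Id})L$, the score and the observed information are

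$$U_T=\int_0^T\Psi_t^\top S(Y_t)^{-1}dM_t,\qquad I_T=\langle U\rangle_T=L^\top\Big(\int_0^T\phi_t\phi_t^\top\otimes S(Y_t)^{-1}dt\Big)L.$$

**3.1 Lemma.** *The laws $\mathbb P_\theta$, $\theta\in\Theta$, are equivalent on $\mathcal F_T$, and $I_T$ is almost surely positive definite. Under $\mathbb P_\theta$, with $v=\theta'-\theta$,*

$$\ell_T(\theta',\theta):=\log\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}\Big|_{\mathcal F_T}=v^\top U_T-\tfrac12v^\top I_Tv. \tag{3.1}$$

**Proof.** By the comparison theorem, $Y^{(i)}$ dominates a CIR process with coefficients $(a_i,B_{ii},\sigma_i)$, which does not reach zero. Thus $I_T$ is finite under every $\mathbb P_\theta$, and equivalence and (3.1) follow from Girsanov's theorem by localization; see [10].

If $w^\top G_Tw=0$, then $w^\top\phi$ vanishes on $[0,T]$, and so does its quadratic variation. This forces the last $d$ coordinates of $w$ to be zero, and then also the first. So $G_T$ is positive definite. So is $I_T$, because $S(Y_t)$ is bounded along each path. $\square$

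We define the MLE by maximizing the quadratic function (3.1) over all of $\mathbb R^p$, so that $\hat\theta_T-\theta=I_T^{-1}U_T$. The likelihood ratio statistic is

$$\Lambda_T(\theta)=2\max_{\theta'}\ell_T(\theta',\theta)=(\hat\theta_T-\theta)^\top I_T(\hat\theta_T-\theta)=U_T^\top I_T^{-1}U_T.$$

Maximizing only over $\Theta$ gives a statistic that is no larger, so (1.2) applies to it as well.

## 4 Polynomial functionals of the path

In this section $\nu\ge\delta$ for a given $\delta\in(0,\infty)$. The initial value may lie on the boundary, and $S$ may be degenerate. We begin by comparing each square-root factor with a gamma variable of mean one, whatever the matrix $B$ is.

**4.1 Lemma.** *For $1\le i\le m$, $t>0$ and $u\in(-\infty,\delta)$, we have $\mathbb E\exp(u\eta_t^{(i)})\le(1-u/\delta)^{-\delta}$. Consequently, with $C=C(\delta)$,*

$$\|\eta_t^{(i)}\|_q\le Cq\quad(q\ge1),\qquad \mathbb E\big[(\eta_t^{(i)})^{-r}\big]\le\frac{\delta^r\,\Gamma(\delta-r)}{\Gamma(\delta)}\quad(0<r<\delta). \tag{4.1}$$

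**Proof.** Consider the Riccati system

$$v_j'=(B_0^\top v)_j+\tfrac12\sigma_j^2v_j^2,\qquad \Phi'=a_0^\top v,\qquad \Phi(0)=0,$$

where $v(0)$ is $u/\bar Y_t^{(i)}$ times the $i$-th unit vector. The equation for $v$ can be read as a linear system whose matrix has non-negative off-diagonal entries. Hence $v\ge0$ if $u\ge0$, and $v\le0$ if $u\le0$. In both cases $v_jv_k\ge0$ for all $j,k$, so

$$\tfrac12\sigma_j^2v_j^2\le\delta^{-1}a_jv_j^2\le\delta^{-1}\Phi'v_j.$$

Therefore $(e^{-\Phi/\delta}v)'\le B_0^\top(e^{-\Phi/\delta}v)$. With $w(s)=e^{sB_0^\top}v(0)$, this gives

$$e^{-\Phi(s)/\delta}v(s)\le w(s),\qquad \delta\big(1-e^{-\Phi(s)/\delta}\big)\le\int_0^sa_0^\top w(s')\,ds'. \tag{4.2}$$

By (2.1), $\int_0^ta_0^\top w(s)\,ds+y^\top w(t)=u$.

The solution exists on all of $[0,t]$. For $u\le0$ we have $w\le v\le0$. For $0\le u<\delta$, the inequalities (4.2) bound $\Phi$, and then $v$. Adding $y^\top$ times the first inequality in (4.2) to the second, at $s=t$, we get

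$$1-\frac u\delta\le e^{-\Phi(t)/\delta}\Big(1-\frac{y^\top v(t)}\delta\Big)\le\exp\Big(-\frac{\Phi(t)+y^\top v(t)}\delta\Big).$$

By Itô's formula, $\exp(\Phi(t-s)+v(t-s)^\top Y_s)$, $s\le t$, is a positive local martingale. Thus

$$\mathbb E\exp(u\eta_t^{(i)})\le\exp(\Phi(t)+y^\top v(t))\le(1-u/\delta)^{-\delta}.$$

For the first bound in (4.1), take $u=\delta/2$. For the second, use $\eta^{-r}=\Gamma(r)^{-1}\int_0^\infty u^{r-1}e^{-u\eta}du$. $\square$

Let $\mathcal P_k$ be the closure in $L^2(\mathbb P)$ of the real polynomials of total degree at most $k$ in finitely many of the vectors $Z_t$, $t\ge0$.

**4.2 Theorem.** *Suppose that $\nu\ge\delta>0$. There is a constant $C$, depending only on $k$ and $\delta$, such that every non-zero $F\in\mathcal P_k$ satisfies*

$$\|F\|_q\le Cq^k\|F\|_2,\qquad q\ge2, \tag{4.3}$$

$$\mathbb P(|F|\le\varepsilon\|F\|_2)\le C\varepsilon^{1/C},\qquad\varepsilon>0. \tag{4.4}$$

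**Proof.** Both statements pass to $L^2$ limits, so let $F$ be a polynomial in $Z_{t_1},\dots,Z_{t_l}$. By Proposition 2.1 and the Markov property, $\mathbb E(F\mid\mathcal F_s)$ is a polynomial of total degree at most $k$ in $Z_s$ and those $Z_{t_j}$ with $t_j\le s$. It is continuous in $s$. Itô's formula between consecutive times $t_j$ gives

$$F=\mathbb EF+\int_0^{t_l}g_s^\top dM_s,$$

where the coordinates of $g_s$ belong to $\mathcal P_{k-1}$. The quadratic variation of this integral is

$$Q=\int_0^{t_l}\Big(|S_0^{1/2}g_s|^2+\sum_{i=1}^m\bar Y_s^{(i)}\eta_s^{(i)}|S_i^{1/2}g_s|^2\Big)ds.$$

We prove (4.3) by induction on $k$, the case $k=0$ being trivial. The variable $Q$ is an integral of sums of terms $\eta f^2$, with $\eta=\eta_s^{(i)}$ and $f\in\mathcal P_{k-1}$. By (4.1) and the induction hypothesis,

$$\|\eta f^2\|_{q/2}\le\|\eta\|_q\|f\|_{2q}^2\le Cq^{2k-1}\,\mathbb Ef^2.$$

In the other direction,

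$$\mathbb E(\eta f^2)\ge\varepsilon\big(\mathbb Ef^2-\|f\|_4^2\,\mathbb P(\eta<\varepsilon)^{1/2}\big)\ge\tfrac\varepsilon2\,\mathbb Ef^2 \tag{4.5}$$

for a sufficiently small $\varepsilon=\varepsilon(k,\delta)$. Minkowski's inequality now gives

$$\|Q\|_{q/2}\le Cq^{2k-1}\,\mathbb EQ=Cq^{2k-1}\operatorname{Var}F,$$

and (4.3) follows from Theorem A.1.

We turn to (4.4). Consider the continuous martingale $\mathcal M_s=\mathbb E(F^2\mid\mathcal F_s)$. The constant in (4.3) depends neither on the initial value nor on the coefficients of the polynomial. Hence the Markov property yields

$$\mathbb E(F^4\mid\mathcal F_s)\le C_1\mathcal M_s^2,\qquad C_1=C_1(k,\delta)\ge1.$$

Both sides are continuous, so this holds for all $s$ simultaneously, and therefore at stopping times. Let $\tau_j=\inf\{s:\mathcal M_s\le2^{-j}\mathcal M_0\}$. On $\{\tau_j<\infty\}$, optional stopping and the Cauchy–Schwarz inequality give

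$$\mathcal M_{\tau_j}=\mathbb E(F^21_{\{\tau_{j+1}<\infty\}}\mid\mathcal F_{\tau_j})+\mathbb E(F^21_{\{\tau_{j+1}=\infty\}}\mid\mathcal F_{\tau_j})\le\tfrac12\mathcal M_{\tau_j}+C_1^{1/2}\mathcal M_{\tau_j}\,\mathbb P(\tau_{j+1}=\infty\mid\mathcal F_{\tau_j})^{1/2}.$$

So the last conditional probability is at least $1/(4C_1)$. Consequently,

$$\mathbb P(F^2\le2^{-j}\,\mathbb EF^2)\le\mathbb P(\tau_j<\infty)\le\big(1-1/(4C_1)\big)^j,$$

which proves (4.4). $\square$

The last step is a form of the classical passage from a reverse Hölder inequality to a Muckenhoupt condition; see Kazamaki [17].

By (4.3), the product of an element of $\mathcal P_j$ and an element of $\mathcal P_k$ lies in $\mathcal P_{j+k}$. Time integrals of $L^2$-continuous $\mathcal P_k$-valued functions lie in $\mathcal P_k$.

**4.3 Corollary.** *Let $F\in\mathcal P_k$ be non-negative, let $t>0$, and let $E$ be an event. With $C=C(k,\delta,m)$,*

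$$\mathbb E(F1_E)\le C\,\mathbb P(E)^{1/2}\,\mathbb EF,\qquad \mathbb E(\underline\xi_tF)\ge C^{-1}\mathbb EF,\qquad \mathbb E(F/\overline\xi_t)\ge C^{-1}\mathbb EF. \tag{4.6}$$

*If $\nu>1$, then, with $C=C(k,m)$,*

$$\mathbb E(F/\underline\xi_t)\le C\big(1\vee(\nu-1)^{-1}\big)^{k+1}\,\mathbb EF. \tag{4.7}$$

**Proof.** From $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ and (4.3) we get $\|F\|_2\le C\,\mathbb EF$. This gives the first inequality in (4.6), and the other two follow from it as in (4.5).

For (4.7), put $\nu'=\nu\wedge2$ and $r=(1+\nu')/2$. By (4.1) with $\delta=\nu'$, we have $\|1/\underline\xi_t\|_r\le C/(\nu'-1)$. The conjugate exponent of $r$ is at most $3/(\nu'-1)$. Apply Hölder's inequality and (4.3) with $\delta=1$. $\square$

The following notation will shorten the remaining proofs. Fix $\omega\ge1$. For random positive semidefinite matrices $V,V'$ of size at most $dN$, we write $V\lesssim_\omega V'$ if

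$$\mathbb P\big(V\preceq e^{C(\omega+x)}V'\big)\ge1-e^{-x}\quad\text{for all }x\ge0,$$

with $C$ depending only on $d$ and $\delta$. Since $\omega\ge1$, it suffices to verify this with $Ce^{-x}$ in place of $e^{-x}$. The relation is transitive, and a bounded number of such relations may be added.

If $V$ has size $k$ and $\mathbb EV\preceq\bar V$ for a deterministic $\bar V$, then $V$ vanishes almost surely on $\ker\bar V$. Markov's inequality for the trace of $\bar V^{-1}V$ on the range of $\bar V$ gives

$$\mathbb P(V\not\preceq s\bar V)\le k/s. \tag{4.8}$$

In particular, $V\lesssim_1\mathbb EV$. For a non-negative scalar $F\in\mathcal P_{2N}$, inequality (4.4) gives the converse, $\mathbb EF\lesssim_1F$. For matrices the converse can fail, because the direction in which $V$ is small may be random. The next section deals with this.

## 5 The least squares design matrix

Up to signs, $G_T$ is the matrix that is inverted to form the conditional least squares estimator of [7]. In this section $\nu\ge\delta>0$, and $S$ may be degenerate. We have

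$$d\phi_t=A\phi_t\,dt+d\hat M_t,\qquad A=\begin{bmatrix}0&0\\ a&B\end{bmatrix},\qquad\hat M=\begin{bmatrix}0\\ M\end{bmatrix}.$$

The eigenvalues of $A$ are $\lambda_0=0,\lambda_1,\dots,\lambda_d$. With $K(t)=e^{tA}1_{\{t\ge0\}}$,

$$\phi_t=e^{tA}\phi_0+\int_0^TK(t-s)\,d\hat M_s,\qquad t\in[0,T]. \tag{5.1}$$

Put $\Sigma_t=\operatorname{diag}(0,\bar S_t)$. Then $\Sigma_s\preceq\kappa_T\Sigma_t$ for $s\le t\le T$.

We borrow two devices from the theory of autoregressions (Anderson [1], Lai and Wei [18]): filtering by the characteristic polynomial, and solving explosive components backward in time. The next two lemmas make them uniform in $A$.

Let $D_hf(t)=f(t-h)$, and define

$$\nabla_h=\prod_{i=0}^d\frac{1-e^{\lambda_ih}D_h}{1+e^{h\operatorname{Re}\lambda_i}}=\sum_{j=0}^Nc_jD_h^j.$$

The $c_j$ are real, and $\sum_j|c_j|\le1$. By the Cayley–Hamilton theorem, $\nabla_h$ annihilates $t\mapsto e^{tA}$. Hence $K_h:=\nabla_hK$ vanishes outside $[0,Nh]$.

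**5.1 Lemma.** *Let $h>0$ and $\omega\ge1$. There is a real spectral projection $P$ of $A$, involving only eigenvalues with real part greater than $\omega/h$, such that $H(t)=K(t)-e^{tA}P$ satisfies*

$$\int_{-\infty}^{12N^2h}H(t)\Sigma H(t)^\top dt\preceq e^{C\omega}\int_0^{Nh}K_h(t)\Sigma K_h(t)^\top dt$$

*for every positive semidefinite $\Sigma$, with $C=C(d)$.*

**Proof.** A closed interval of length $2N$ cannot be covered by $N$ open intervals of length 2. So there is $\vartheta$ with $\vartheta h\in[\omega,\omega+2N]$ such that the numbers $x_i=(\operatorname{Re}\lambda_i-\vartheta)h$ all satisfy $|x_i|\ge1$. Let $P$ be the spectral projection for the eigenvalues with real part greater than $\vartheta$.

For $v,w\in\mathbb R^N$, the function $f=v^\top Hw$ has finite weighted norm $\|f\|_\vartheta^2=\int_{\mathbb R}|f(t)|^2e^{-2\vartheta t}dt$. Every $g$ of finite norm satisfies $\|D_hg\|_\vartheta=e^{-\vartheta h}\|g\|_\vartheta$. Hence the $i$-th factor of $\nabla_h$ multiplies the norm by at least

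$$\frac{|1-e^{x_i}|}{1+e^{x_i+\vartheta h}}\ge e^{-\vartheta h}\tanh\tfrac12.$$

Thus $\|f\|_\vartheta\le e^{C\omega}\|\nabla_hf\|_\vartheta$. Since $\nabla_hf=v^\top K_hw$ is supported in $[0,Nh]$,

$$\int_{-\infty}^{12N^2h}f(t)^2dt\le e^{24N^2\vartheta h}\|f\|_\vartheta^2\le e^{C\omega}\int_0^{Nh}(v^\top K_h(t)w)^2dt.$$

Now sum over the columns $w$ of $\Sigma^{1/2}$. $\square$

**5.2 Lemma.** *Let $\omega\ge1$. Suppose that $T\operatorname{Re}\lambda_i\ge1$ and $|\lambda_i-\lambda_j|\ge e^{-\omega}\operatorname{Re}\lambda_i$ for all $j\ne i$. Let $\Pi_i$ be the spectral projection of $A$ for the simple eigenvalue $\lambda_i$. Then, for all $v,w\in\mathbb R^N$ and with $C=C(d)$,*

$$\int_0^T|v^\top e^{tA}\Pi_iw|^2dt\le e^{C\omega}\int_0^T|v^\top e^{tA}w|^2dt.$$

**Proof.** For $j\ne i$, let $h_j=\min\{(2N\operatorname{Re}\lambda_i)^{-1},|\lambda_j-\lambda_i|^{-1}\}$ and $z_j=(\lambda_j-\lambda_i)h_j$. Then $e^{-\omega}/(2N)\le|z_j|\le1$. It follows that $|1-e^{z_j}|\ge|z_j|/4$ and $|e^{\lambda_jh_j}|\le e^2$.

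The operator $\prod_{j\ne i}(1-e^{\lambda_jh_j}D_{h_j})$ multiplies $e^{tA}$ by $\prod_{j\ne i}(\mathrm{Id}-e^{h_j(\lambda_j-A)})$. This matrix contains the factor $\prod_{j\ne i}(A-\lambda_j)$, so it equals $\prod_{j\ne i}(1-e^{z_j})\,\Pi_i$. The total delay of the operator is at most $T/2$, and its coefficients are bounded in terms of $d$. This proves the inequality with the integral on the left restricted to $[T/2,T]$. That integrand is non-decreasing, so the remaining half costs at most a factor 2. $\square$

**5.3 Theorem.** *Suppose that $\nu\ge\delta>0$. There is a constant $C$, depending only on $d$ and $\delta$, such that for all $T>0$ and $x\ge0$,*

$$\mathbb P\big(G_T\succeq e^{-C(\omega_T+x)}\,\mathbb EG_T\big)\ge1-e^{-x}.$$

**Proof.** Write $\omega=\omega_T$, $\lesssim$ for $\lesssim_\omega$, and $G[f]=\int_0^Tf_tf_t^\top dt$. Note that $\kappa_T\le e^\omega$.

*Step 1: removing a solution of the homogeneous equation.* Put $t_l=(1-2^{-l})T$ for $l\ge0$, and $h_l=2^{-l}T/(6N^2)$ for $l\ge1$. Let $P_l$ and $H_l$ be given by Lemma 5.1 with $h=h_l$. Then $P_l=0$ for large $l$. Define

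$$\zeta=\phi_0+\sum_{l\ge1}P_l\int_{t_{l-1}}^{t_l}e^{-sA}d\hat M_s,\qquad\chi_t=e^{tA}\zeta,\qquad\psi_t=\phi_t-\chi_t.$$

The integrals in $\zeta$ are increments of $e^{-sA}\phi_s$, so the coordinates of $\zeta$ lie in $\mathcal P_1$. By (5.1),

$$\psi_t=\sum_{l\ge1}\int_{t_{l-1}}^{t_l}H_l(t-s)\,d\hat M_s.$$

In the $l$-th integral, $t-s\le12N^2h_l$ and $\Sigma_s\preceq\kappa_T\Sigma_{t_l}$. Hence the Itô isometry and Lemma 5.1 give

$$\Xi:=\mathbb EG[\psi]\preceq e^{C\omega}\sum_{l\ge1}\Gamma_l,\qquad\Gamma_l:=Nh_l\int_0^{Nh_l}K_{h_l}(t)\Sigma_{t_l}K_{h_l}(t)^\top dt. \tag{5.2}$$

*Step 2: blocks.* For $l\ge1$, divide $[t_l,t_{l+1})$ into $N$ blocks of length $3Nh_l$. If $u$ is the left endpoint of the $j$-th block and $h=h_l$, put

$$\Delta_{l,j}=\int_{u+Nh}^{u+3Nh}(\nabla_h\phi)_t(\nabla_h\phi)_t^\top dt,\qquad\Delta=\sum_{l\ge1}\sum_{j=1}^N\Delta_{l,j}.$$

The matrix $\Delta_{l,j}$ depends only on the path in its block. Since $\sum_j|c_j|\le1$, it is bounded by the integral of $\phi\phi^\top$ over that block. The same holds with $\psi$, because $\nabla_h\phi=\nabla_h\psi$. Therefore

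$$\Delta\preceq G_T,\qquad\Delta\preceq G[\psi],\qquad\mathbb E\Delta\preceq\Xi. \tag{5.3}$$

In particular the series converges in $L^2$, and the entries of $\Delta$ lie in $\mathcal P_2$.

For $t\ge u+Nh$ we have $(\nabla_h\phi)_t=\int_u^tK_h(t-s)\,d\hat M_s$. Apply the conditional Itô isometry, keep only $s\in[u+Nh,u+2Nh]$, and use (2.2). This gives

$$\mathbb E(\Delta_{l,j}\mid\mathcal F_u)\succeq\kappa_T^{-1}\,\underline\xi_u\,\Gamma_l. \tag{5.4}$$

*Step 3: $\Xi\lesssim G_T$.* Let $k$ be the rank of $\Xi$; we may assume $k\ge1$. Choose a $k\times N$ matrix $Q$ whose rows span the range of $\Xi$ and which satisfies $Q\Xi Q^\top=\mathrm{Id}$. Write $\tilde V=QVQ^\top$.

Let $\mathcal D$ be the mixed discriminant, that is, the symmetric $k$-linear form on $k\times k$ matrices with $\mathcal D(V,\dots,V)=\det V$. Since

$$\mathcal D(w_1w_1^\top,\dots,w_kw_k^\top)=\det[w_1,\dots,w_k]^2/k!,$$

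this form is non-negative and monotone on positive semidefinite arguments. Hence

$$\det\tilde\Delta\ge\sum_{l_1,\dots,l_k\ge1}\mathcal D(\tilde\Delta_{l_1,1},\dots,\tilde\Delta_{l_k,k}).$$

In each term the $k$ blocks are disjoint, because their second indices differ. Take the expectation of one term, and condition on $\mathcal F_u$, where $u$ is the left endpoint of its latest block. By (5.4), we get a lower bound if we replace the corresponding argument $\tilde\Delta_{l,j}$ by $\kappa_T^{-1}\underline\xi_u\tilde\Gamma_l$. The factor $\underline\xi_u$ then multiplies a non-negative element of $\mathcal P_{2N}$, so (4.6) removes it at the cost of a constant. Repeat this for the remaining blocks and sum the terms. By (5.2),

$$\mathbb E\det\tilde\Delta\ge(C\kappa_T)^{-k}\det\Big(\sum_l\tilde\Gamma_l\Big)\ge e^{-C\omega}.$$

Since $\det\tilde\Delta\in\mathcal P_{2N}$, Theorem 4.2 gives $1\lesssim\det\tilde\Delta$. By (5.3) and (4.8), $\tilde\Delta\lesssim\mathrm{Id}$. The smallest eigenvalue of $\tilde\Delta$ is at least $\det\tilde\Delta/\|\tilde\Delta\|^{k-1}$, so $\mathrm{Id}\lesssim\tilde\Delta$. As $\Delta$ vanishes on $\ker\Xi$, we conclude that $\Xi\lesssim\Delta\preceq G_T$. It follows that

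$$G[\psi]\lesssim\Xi\lesssim G_T,\qquad G[\chi]\preceq2G_T+2G[\psi]\lesssim G_T. \tag{5.5}$$

*Step 4: the homogeneous part.* Call $i$ fast if $T\operatorname{Re}\lambda_i>\omega$. Because $r_T<\omega$, every fast index satisfies the hypotheses of Lemma 5.2; for $j=0$ the separation condition is trivial. Write $\Pi_i\zeta=\zeta_ie_i$, where $e_i$ is a deterministic eigenvector. The projections $P_l$ involve only fast eigenvalues. Hence

$$\chi_t=\chi_t^0+\sum_{i\text{ fast}}\zeta_ie^{\lambda_it}e_i$$

with a deterministic real function $\chi^0$.

Let $\Omega_i$ be the real symmetric matrix defined by $v^\top\Omega_iv=\int_0^T|e^{\lambda_it}v^\top e_i|^2dt$. Lemma 5.2 gives $|\zeta_i|^2\Omega_i\preceq e^{C\omega}G[\chi]$. By the triangle inequality, also $G[\chi^0]\preceq e^{C\omega}G[\chi]$. Since $|\zeta_i|^2\in\mathcal P_2$, we have $\mathbb E|\zeta_i|^2\lesssim|\zeta_i|^2$. Therefore

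$$\mathbb EG[\chi]\preceq N\Big(G[\chi^0]+\sum_{i\text{ fast}}\mathbb E|\zeta_i|^2\,\Omega_i\Big)\lesssim G[\chi].$$

Together with (5.5), this yields $\mathbb EG_T\preceq2\Xi+2\,\mathbb EG[\chi]\lesssim G_T$. $\square$

## 6 Behavior of the MLE: all three cases

We return to the model of Section 3 and take $\delta=1$, so that all constants depend only on $d$. Define

$$J_T(\theta)=L^\top\Big(\int_0^T\mathbb E_\theta(\phi_t\phi_t^\top)\otimes\bar S_t^{-1}\,dt\Big)L.$$

This matrix is determined by the first two moments of $Z_t$, which solve linear differential equations. An auxiliary lemma lets us pass from deterministic to random weights.

**6.1 Lemma.** *Let $V_t$, $t\in[0,T]$, be positive semidefinite matrices of size at most $dN$, whose entries are polynomials of degree at most 2 in $Z_t$ with coefficients continuous in $t$. Put $V=\int_0^TV_t\,dt$. If $\mathbb EV\lesssim_\omega V$, then $\mathbb EV\lesssim_\omega\int_0^TV_t/\overline\xi_t\,dt$.*

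**Proof.** Fix $x$, and let $\varepsilon=e^{-C(\omega+x)}$ be such that $V\succeq\varepsilon\,\mathbb EV$ with probability at least $1-e^{-x}$. Put $s=(e^x/\varepsilon)^2$ and $V'=\int_0^TV_t1_{\{\overline\xi_t>s\}}dt$.

Since $\mathbb E\overline\xi_t\le m+1$, the first inequality in (4.6), applied to each $v^\top V_tv$, gives $\mathbb EV'\preceq Cs^{-1/2}\,\mathbb EV$. By (4.8), $V'\preceq\frac\varepsilon2\mathbb EV$ with probability at least $1-Ce^{-x}$. On the intersection of the two events,

$$\int_0^T\frac{V_t}{\overline\xi_t}\,dt\succeq\frac{V-V'}s\succeq\frac\varepsilon{2s}\,\mathbb EV.\qquad\square$$

**6.2 Theorem.** *Consider the model of Section 3, in which the initial value is interior, $S$ is invertible in the interior, and $2a_i>\sigma_i^2$ for $i\le m$. There is a constant $C$, depending only on $d$, with the following property. For every $\theta\in\Theta$, $T>0$ and $x\ge0$, writing $R=R_T(\theta)$ and $J_T=J_T(\theta)$, the inequalities*

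$$e^{-C(R+x)}J_T\preceq I_T\preceq e^{C(R+x)}J_T, \tag{6.1}$$

$$\Lambda_T(\theta)\le C(R+x), \tag{6.2}$$

$$(\hat\theta_T-\theta)^\top\,\mathbb E_\theta(I_T)\,(\hat\theta_T-\theta)\le e^{C(R+x)} \tag{6.3}$$

*hold with $\mathbb P_\theta$-probability at least $1-e^{-x}$. Moreover,*

$$C^{-1}J_T\preceq\mathbb E_\theta I_T\preceq C\big(1\vee(\nu-1)^{-1}\big)^3J_T. \tag{6.4}$$

**Proof.** For $v\in\mathbb R^p$, the variable $F_t=v^\top\Psi_t^\top\bar S_t^{-1}\Psi_tv$ is a non-negative element of $\mathcal P_2$. By (2.2),

$$\int_0^TF_t/\overline\xi_t\,dt\le v^\top I_Tv\le\int_0^TF_t/\underline\xi_t\,dt. \tag{6.5}$$

So (6.4) follows from Corollary 4.3. The upper bound in (6.1) then follows from (4.8).

For the lower bound, let $S_t^*$ be the value of $S$ at the coordinatewise maximum of $\bar Y_s$ over $s\le t$. Then $\bar S_t\preceq S_t^*\preceq\kappa_T\bar S_t$, and $(S_t^*)^{-1}$ is Lipschitz and non-increasing. Hence $(S_t^*)^{-1}=\mu([t,T])$ for a measure $\mu$ on $(0,T]$ with positive semidefinite values. By Fubini's theorem,

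$$V:=\int_0^T\phi_t\phi_t^\top\otimes(S_t^*)^{-1}dt=\int_{(0,T]}G_s\otimes\mu(ds).$$

Thus $V$ is a mixture of least squares design matrices.

Let $\varepsilon=e^{-C(R+x)}$ and $E_s=\{G_s\not\succeq\varepsilon\,\mathbb EG_s\}$. Since $\omega_s\le R$, Theorem 5.3 gives $\mathbb P(E_s)\le e^{-x}$ for every $s\le T$. We have

$$V\succeq\varepsilon(\mathbb EV-V'),\qquad V':=\int_{(0,T]}1_{E_s}\,\mathbb EG_s\otimes\mu(ds),\qquad\mathbb EV'\preceq e^{-x}\,\mathbb EV.$$

By (4.8), $V\succeq\frac\varepsilon2\mathbb EV$ with probability at least $1-2dNe^{-x}$. So $\mathbb EV\lesssim_RV$. Now apply Lemma 6.1, and use $S(Y_t)^{-1}\succeq(S_t^*)^{-1}/\overline\xi_t$ and $J_T\preceq\kappa_TL^\top\mathbb E(V)L$. This gives $J_T\lesssim_RI_T$ and completes the proof of (6.1).

Let $Q=e^{-C(R+x)}J_T$ be the lower bound in (6.1). It is positive definite by (6.4) and Lemma 3.1. When (6.1) holds, $I_T\succeq\frac12(Q+I_T)$. By Theorem A.2, outside a further event of probability at most $e^{-x}$,

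$$\Lambda_T(\theta)\le2U_T^\top(Q+I_T)^{-1}U_T\le4x+2p\log\big(1+e^{2C(R+x)}\big).$$

As $p\le dN$, this is (6.2). Finally, (6.3) follows from (6.1), (6.2) and (6.4). Enlarging $C$ reduces the total exceptional probability to $e^{-x}$. $\square$

## 7 Confidence regions and equivalence of laws

By (3.1) and (6.4), the Kullback–Leibler divergence of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ on $\mathcal F_T$ is

$$\mathrm{KL}_T(\theta,\theta')=\tfrac12(\theta'-\theta)^\top\mathbb E_\theta(I_T)(\theta'-\theta).$$

In general, a large divergence does not make two laws distinguishable. The next lemma shows that for affine diffusions it does, with no condition on $\kappa_T$ or $r_T$.

**7.1 Lemma.** *Let $\theta\ne\theta'$ be in $\Theta$, with $\nu(\theta)\ge\delta>1$. For all $T>0$ and $q\ge1$, with $C=C(d,\delta)$,*

$$\mathbb P_\theta\big(\ell_T(\theta',\theta)\ge-q\big)\le C\big(q/\mathrm{KL}_T(\theta,\theta')\big)^{1/C}.$$

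**Proof.** Write $v=\theta'-\theta$, $\mathcal I=v^\top I_Tv$ and $\mathrm{KL}=\mathrm{KL}_T(\theta,\theta')$. By Theorem 4.2, Lemma 6.1 applies with $\omega=1$ to the scalars $F_t$ in (6.5). Together with (6.4), this gives $\mathbb P_\theta(\mathcal I\le\varepsilon\,\mathrm{KL})\le C\varepsilon^{1/C}$.

The variable $\exp(\ell_T/2+\mathcal I/8)$ is the stochastic exponential of $v^\top U/2$ at time $T$, so its mean is at most 1. Hence, for $s>0$,

$$\mathbb P_\theta(\ell_T\ge-q)\le C(s/\mathrm{KL})^{1/C}+e^{q/2-s/8}.$$

We may assume $\mathrm{KL}\ge64q$. Take $s=(q\,\mathrm{KL})^{1/2}$. The last term is then at most $\exp(-(\mathrm{KL}/q)^{1/2}/16)$. $\square$

Fix $\alpha\in(0,1)$ and $R\ge1$, and let $C_0$ be the constant of Theorem 6.2. Let $q_{T,\alpha}(\theta')$ be the lower $(1-\alpha)$-quantile of $\Lambda_T(\theta')$ under $\mathbb P_{\theta'}$. Consider the regions

$$\mathcal E=\{\theta'\in\Theta:\Lambda_T(\theta')\le C_0(R+\log(1/\alpha))\},\qquad\mathcal C=\{\theta'\in\Theta:\Lambda_T(\theta')\le q_{T,\alpha}(\theta')\}.$$

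The first is the admissible part of an ellipsoid centered at the MLE. The second is obtained by exact test inversion, as in Hansen [15]. It does not require the value of $C_0$, and by construction it has coverage at least $1-\alpha$ on all of $\Theta$. What has to be proved about it is that it is small.

**7.2 Theorem.** *In the model of Section 3, the following statements hold for all $T>0$.*

*(i) If $R_T(\theta)\le R$, then $\mathbb P_\theta(\theta\in\mathcal E)\ge1-\alpha$ and, with $C=C(d,R,\alpha)$,*

$$\mathbb P_\theta\big(\mathrm{KL}_T(\theta,\theta')\le C\text{ for all }\theta'\in\mathcal E\big)\ge1-\alpha.$$

*Every $\theta'\in\mathcal C$ with $R_T(\theta')\le R$ belongs to $\mathcal E$.*

*(ii) If $\theta\ne\theta'$ and $\nu(\theta)\ge\delta>1$, then, with $C=C(d,\delta)$,*

$$\mathbb P_\theta(\theta'\in\mathcal C)\le C\Big(\frac{R_T(\theta')+\log(1/\alpha)}{\mathrm{KL}_T(\theta,\theta')}\Big)^{1/C}.$$

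*(iii) Every confidence region with coverage at least $1-\alpha$ at $\theta'$ contains $\theta'$ with $\mathbb P_\theta$-probability at least $1-\alpha-(\mathrm{KL}_T(\theta,\theta')/2)^{1/2}$.*

**Proof.** By (6.2), $q_{T,\alpha}(\theta')\le C_0(R_T(\theta')+\log(1/\alpha))$. This gives the coverage of $\mathcal E$ and the last assertion of (i). The bound on the size of $\mathcal E$ follows from (6.1), (6.2), (6.4) and

$$(\theta'-\theta)^\top I_T(\theta'-\theta)\le2\Lambda_T(\theta')+2\Lambda_T(\theta).$$

For (ii), use $\Lambda_T(\theta')\ge-2\ell_T(\theta',\theta)$ and Lemma 7.1. Statement (iii) follows from Pinsker's inequality. $\square$

Thus no valid region can reliably exclude a parameter at small divergence from the truth, while $\mathcal E$ simultaneously excludes all parameters beyond a constant divergence. In this sense its size is optimal up to a constant.

We next obtain an affine counterpart of the Feldman–Hájek dichotomy for Gaussian measures.

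**7.3 Theorem.** *For $\theta,\theta'\in\Theta$, the laws of $(Z_t)_{t\ge0}$ under $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ are equivalent if $\sup_T(\theta'-\theta)^\top J_T(\theta)(\theta'-\theta)<\infty$, and singular otherwise.*

**Proof.** By (6.4), the condition says that the non-decreasing function $k_T=\mathrm{KL}_T(\theta,\theta')$ is bounded.

Suppose that $k_T\to\infty$, and let $E_T=\{\ell_T(\theta',\theta)\ge-k_T^{1/2}\}$. Then $\mathbb P_\theta(E_T)\to0$ by Lemma 7.1, while $\mathbb P_{\theta'}(E_T^c)\le\exp(-k_T^{1/2})\to0$. So the laws are singular.

Suppose that $k_T$ is bounded. Then the density martingale of $\mathbb P_\theta$ with respect to $\mathbb P_{\theta'}$ is bounded in $L\log L$, and $\mathbb P_\theta\ll\mathbb P_{\theta'}$. The laws are therefore not singular. By the first part, $\mathrm{KL}_T(\theta',\theta)$ is bounded too, whence $\mathbb P_{\theta'}\ll\mathbb P_\theta$. $\square$

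Repeated explosive roots are known to make least squares inconsistent in some vector autoregressions; see Phillips and Magdalinos [22] and [23]. The following example shows that $r_T$ cannot be replaced by a quantity of smaller order in (6.2). Nor can this be done in Theorem 7.2(ii), whatever confidence region is used.

**7.4 Proposition.** *Let $m=0$, $n=2$, $S=\mathrm{Id}$, $z=0$ and $a=0$, with $B$ unknown. Let $\theta^\circ$ correspond to $B=\mathrm{Id}$, so that $R_T(\theta^\circ)=1+T$. Then $\Lambda_T(\theta^\circ)\ge2T$ almost surely. Moreover, for every confidence region $\mathcal C'$ with coverage at least $1-\alpha$ at $\theta^\circ$, there is $\theta$ such that*

$$R_T(\theta)=1,\qquad\mathrm{KL}_T(\theta,\theta^\circ)\ge T-\tfrac12,\qquad\mathbb P_\theta(\theta^\circ\in\mathcal C')\ge(1-\alpha)^2/9.$$

**Proof.** For a unit vector $u$, let $\theta_u$ correspond to the reflection $B=\mathrm{Id}-2uu^\top$. Then $R_T(\theta_u)=1$. Since $|BZ_t|=|Z_t|$, Itô's formula gives, simultaneously for all $u$,

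$$\ell_T(\theta_u,\theta^\circ)=-2\int_0^Tu^\top Z_t\,d(u^\top Z_t)=T-(u^\top Z_T)^2.$$

Choosing $u\perp Z_T$ proves the first claim. Under $\theta_u$, the process $u^\top Z$ is a centered Ornstein–Uhlenbeck process with variance at most $1/2$. This gives the bound on the divergence.

The uniform mixture of the laws $\mathbb P_{\theta_u}$ has density

$$e^T\,\frac2\pi\int_0^{\pi/2}e^{-|Z_T|^2\sin^2s}\,ds\ge\frac{2e^T}{\pi e\,(1+|Z_T|)}$$

with respect to $\mathbb P_{\theta^\circ}$. Also $\mathbb E_{\theta^\circ}(1+|Z_T|)\le2e^T$. By the Cauchy–Schwarz inequality, the mixture gives any event $E$ probability at least $\mathbb P_{\theta^\circ}(E)^2/(\pi e)$. Take $E=\{\theta^\circ\in\mathcal C'\}$, and note that $\pi e<9$. $\square$

## 8 The two-factor model

In this section the letters $a,b,\alpha,\beta,\gamma$ denote the five drift parameters of the model of [7],

$$\begin{aligned}dY_t&=(a-bY_t)\,dt+\sigma_1\sqrt{Y_t}\,dW_t^{(1)},\\ dX_t&=(\alpha-\beta Y_t-\gamma X_t)\,dt+\sigma_2\sqrt{Y_t}\,\big(\varrho\,dW_t^{(1)}+\sqrt{1-\varrho^2}\,dW_t^{(2)}\big)+\sigma_3\,dW_t^{(3)}.\end{aligned}$$

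Put $\lambda=\max\{0,-b,-\gamma\}$, $w_t=\big((1-\varrho^2)\sigma_2^2\,\mathbb EY_t+\sigma_3^2\big)^{-1}$ and

$$j_T=\min_{u,v\in\mathbb R}\int_0^T\mathbb E\big[(X_t-u-vY_t)^2\big]\,w_t\,dt.$$

**8.1 Corollary.** *Suppose that $2a>\sigma_1^2>0$, $(1-\varrho^2)\sigma_2^2+\sigma_3^2>0$ and $Y_0=y>0$. Let $b,\alpha,\beta,\gamma,X_0\in\mathbb R$ and $T>0$ be arbitrary, and put*

$$R=1+\log^+\frac{\sigma_1^2}{2a-\sigma_1^2}+\log^+\frac{by}a+\min\Big\{T\lambda,\ \log^+\frac\lambda{|b-\gamma|}\Big\},$$

*where the last term is zero if $\lambda=0$. There is an absolute constant $C$ such that, for every $x\ge0$, with probability at least $1-e^{-x}$,*

$$\Lambda_T(\theta)\le C(R+x),\qquad j_T\,(\hat\gamma_T-\gamma)^2\le e^{C(R+x)}.$$

**Proof.** By Remark 2.3, $R_T\le R$. For $h\in\mathbb R^5$, put $f_t=h_1-h_2Y_t$ and $g_t=h_3-h_4Y_t-h_5X_t$. Then

$$h^\top J_Th=\int_0^T\Big(\frac{\mathbb Ef_t^2}{\sigma_1^2\,\mathbb EY_t}+w_t\,\mathbb E\Big[\Big(g_t-\frac{\varrho\sigma_2}{\sigma_1}f_t\Big)^2\Big]\Big)dt\ge h_5^2\,j_T.$$

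Now apply Theorem 6.2. $\square$

**8.2 Remark.** Fix parameters as in Corollary 8.1 with $(1-\varrho^2)\sigma_2^2>0$ and $\gamma\notin\{0,b\}$. As $T\to\infty$, the exact order of $j_T$ is

$$\int_0^T\int_0^te^{-2\gamma(t-s)}\,\frac{w_t}{w_s}\,ds\,dt.$$

The lower bound comes from the conditional variance of $X_t$ given $W^{(1)}$. For the upper bound, choose $u,v$ so that $X-u-vY$ has drift $-\gamma(X-u-vY)$.

For $b<0$, the order is $T$, $T^2$ or $e^{(b-2\gamma)T}$ according as $\gamma>b/2$, $\gamma=b/2$ or $\gamma<b/2$. For $b=0$, it is $T$ if $\gamma>0$ and $e^{-2\gamma T}/T$ if $\gamma<0$. For $\gamma<b<0$, the rate $j_T^{-1/2}$ agrees with the one found for least squares in [7]. The limiting determinant there contains the factor $(b-\gamma)^2/(b+\gamma)^2$, which suggested the definition of $r_T$.

## Appendix

### A Inequalities for continuous local martingales

**A.1 Theorem** (Carlen and Krée [9]). *If $U$ is a real continuous local martingale with $U_0=0$, then $\|U_T\|_q\le2\sqrt q\,\|\langle U\rangle_T\|_{q/2}^{1/2}$ for all $q\ge2$.*

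**A.2 Theorem** (method of mixtures; see [12]). *Let $U$ be an $\mathbb R^p$-valued continuous local martingale with $U_0=0$, and let $Q$ be a deterministic positive definite matrix. For $x\ge0$, with probability at least $1-e^{-x}$,*

$$U_T^\top(Q+\langle U\rangle_T)^{-1}U_T\le2x+\log\det(\mathrm{Id}+Q^{-1}\langle U\rangle_T).$$

This follows by integrating $\mathbb E\exp(v^\top U_T-\frac12v^\top\langle U\rangle_Tv)\le1$ over $v$ with respect to the normal law $\mathcal N(0,Q^{-1})$ and applying Markov's inequality.
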